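\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amsthm,amssymb,mathrsfs}
\usepackage{lmodern}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Jet}{\mathbb{J}}
\newcommand{\Ham}{\mathbb{H}}
\newcommand{\Pc}{\mathscr{P}}
\newcommand{\V}{\mathscr{V}}
\newcommand{\Dc}{\mathscr{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\mult}{\mathrm{mult}}
\newcommand{\law}{\mathrm{law}}

\newtheorem{Def}{Definition}
\newtheorem{thm}{Theorem}
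\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem*{hyp}{Hypotheses (OCP)}
\theoremstyle{definition}
\newtheorem{ex}{Example}

\title{On the Jacobi Property and the Number of Optimal Trajectories for Generic Control-Affine Mean-Field Problems of Bolza Type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study mean-field Bolza problems in which all the agents share finitely many unconstrained controls, entering the dynamics affinely and the cost quadratically. No controllability, smallness or convexity in the state is assumed. For an open and dense set of smooth data, we prove two statements that hold for \emph{every} initial measure supported in a given ball. First, each optimal trajectory immediately enters the region where the value function is smooth and the optimal feedback is single-valued, with estimates that are polynomial in the elapsed time. This is also true whenever the dynamics and the running cost are analytic. Second, the number of optimal trajectories is finite and uniformly bounded. In particular, these bounds do not depend on the number of agents. Both statements fail for some smooth data.
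\end{abstract}


\section{Introduction}

In many models of collective dynamics, a large population is steered by a few signals that are broadcast to all of its members. This is the case in ensemble control, in leader-follower systems and in continuous-depth neural networks. The mean-field description of such a system is an optimal control problem whose state is a probability measure, while its control takes values in $\R^m$.

For Bolza problems of this kind, Bonnet and Frankowska \cite{BF21} (see also \cite{BF22}) extended the first-order theory of \cite{CF}. They obtained sensitivity relations and the semiconcavity of the value function $\V$, and they described optimal trajectories through an upper-semicontinuous set-valued feedback $\G$. Their article ends with the observation that $\G$ is continuous when $\V$ is differentiable. Two questions have to be answered in order to turn $\G$ into an optimal synthesis. Is $\V$ differentiable at the points that optimal trajectories actually visit? And where it is not, how many optimal trajectories can there be?

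In the calculus of variations, the first question is settled by the \emph{Jacobi property}: after its initial time, an optimal trajectory only visits points at which the minimiser is unique and non-degenerate, and near which the value function is smooth \cite[Chapter 6]{CSi}. The same property underlies the regularity theory for mean-field control with non-degenerate noise and one control per agent \cite{BC,CSo}. The usual proof relies on the fact that the control determines the costate. For controls shared by all the agents, the closest result that we know of is due to Daudin and Delarue \cite{DD}. They consider measure-valued controls with an entropic cost, and prove the Jacobi property under a \emph{discriminating} assumption on the family of vector fields, whose role is again to recover the costate from the control. They point out that they do not expect the property for general vector fields. No assumption of this type can hold in the control-affine setting with $m$ controls, since $m$ numbers cannot determine an element of $L^2(\R^d,\R^d;\mu)$ for a general $\mu$. Elsewhere, the regularity and stability of mean-field optimal controls have been obtained from coercivity or second-order conditions, see e.g.\ \cite{AMS,BR}.

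On a finite-dimensional state space, such questions can be approached for generic data by means of transversality theory. We refer to \cite{CJT} for singular trajectories and to \cite{BMN} for conjugate points and multiple minimisers. In a related direction, \cite{BeC} bounds the number of ergodic minimising measures throughout a generic finite-dimensional family of Lagrangians. These arguments count dimensions. For a system of $N$ agents in $\R^d$ they lead to bounds that grow with $Nd$, and they do not apply to the family of all initial measures.

\medskip

In this article, we answer both questions for generic problems with control-affine dynamics, unconstrained controls and running cost $\frac12|u|^2+\ell(t,\mu)$. Fix $r>0$, and denote by $J(t,\mu,w)$ the cost of a control $w(\cdot)$ applied from $(t,\mu)$. We show that for an open and dense set of smooth data, there exist integers $k,n$ and a constant $c>0$ such that the following holds for every initial time $\tau$ and \emph{every} initial measure supported in $B(0,r)$.
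\begin{enumerate}
\item[(A)] Every optimal pair $(\mu^*(\cdot),u^*(\cdot))$ satisfies
\begin{equation*}
J(t,\mu^*(t),w) \geq \V(t,\mu^*(t)) + c\,(t-\tau)^{2k+1} \|w-u^*\|_{L^2(t,T)}^2
\end{equation*}
for all $t\in(\tau,T)$ and all controls $w(\cdot)$ (Theorem \ref{thm:Jacobi}). As a consequence, $\V$ is smooth near $(t,\mu^*(t))$, in the sense of lifts to bounded random variables. The feedback is single-valued there, and Lipschitz in the measure with a constant of order $(t-\tau)^{-2k-1}$ (Theorem \ref{thm:Feedback}).
\item[(B)] There are at most $n$ optimal controls, and each of them has multiplicity at most $n$ (Theorem \ref{thm:Finite}). As a consequence, optimal controls are H\"older stable with exponent $1/n$ at every such initial measure, and the value functions of the $N$-agent problems have local polynomial models whose complexity does not depend on $N$ (Corollary \ref{cor:Structure}).
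\end{enumerate}
Statement (A) also holds for all smooth terminal costs when the dynamics and the running cost are analytic in the sense of Definition \ref{def:Analytic}. Statement (B) can be achieved for any smooth dynamics and running cost by perturbing the terminal cost alone. Examples show that (A) can fail for smooth data, that (B) can fail for analytic data, and that $k$ has to depend on $r$. The integers $k$ and $n$ come from compactness arguments and are not explicit. We do not treat control constraints or non-affine dynamics, both of which are allowed in \cite{BF21}.

The proof of (A) starts from the familiar fact that analytic extremals cannot branch, while smooth ones can (see \cite{MR} for normal sub-Riemannian geodesics). We turn it into an inequality: two extremals are controlled by the difference of their states and of \emph{finitely many} time derivatives of their controls at a single instant, uniformly over all measures. This is an infinite-dimensional form of differential observability \cite{GK}. The inequality is stable under smooth perturbations, so it passes from analytic data to an open and dense set, with no use of transversality. For (B), we show that finitely many moments of the terminal measure detect every degenerate direction of every minimiser. We then add to the cost a small and rapidly oscillating function of these moments, whose high-order derivatives dominate those produced by any initial measure.

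The article is organised as follows. Section \ref{section:Preli} gathers the tools that we need on smooth functionals of measures and on degenerate critical points. Section \ref{section:MFOCP} introduces the control problem and its extremals. Statements (A) and (B) are proven in Section \ref{section:Value}, and Section \ref{section:Feedback} contains their application to optimal feedbacks together with the examples.


\section{Preliminaries}
\label{section:Preli}

We refer to \cite[Chapter 5]{CD} for differential calculus over measures, and to \cite{AGV,BCR} for singularity theory and semialgebraic sets.

\subsection{Smooth functionals over the space of measures}

We write $\Pc_c(\R^d)$ for the set of compactly supported probability measures, $\Pc(K)$ for those supported in $K$, $\mathcal{M}_1(\mu):=\int|x|\dd\mu(x)$, and $W_1$ for the Wasserstein distance of order one. We set $B_r:=\{x\in\R^d : |x|\leq r\}$ and $Q_R:=[-R,R]^d$. When $K$ is compact, so is $(\Pc(K),W_1)$.

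\begin{Def}[Smooth maps]
A map $F:\Pc_c(\R^d)\times\R^q\to\R$ is \emph{smooth} if there exist maps $\delta^jF:\Pc_c(\R^d)\times\R^{q+jd}\to\R$, with $\delta^0F=F$, whose Euclidean partial derivatives of all orders exist and are continuous on $\Pc(K)\times\R^{q+jd}$ for each compact $K$, and which satisfy $\delta^{j+1}F(\mu,\xi,0)=0$ and
\begin{equation*}
\delta^jF(\nu,\xi)-\delta^jF(\mu,\xi)=\int_0^1\!\!\int_{\R^d}\delta^{j+1}F\big((1-s)\mu+s\nu,\xi,y\big)\dd(\nu-\mu)(y)\dd s .
\end{equation*}
We denote by $\|F\|_{k,R}$ the maximum of $|\partial^\alpha\delta^jF|$ over $\Pc(Q_R)\times[-R,R]^{q+jd}$ and over $j,|\alpha|\leq k$.
\end{Def}

The maps $\delta^jF$ are unique, and the seminorms $\|\cdot\|_{k,R}$ define a Fr\'echet space. Vector-valued maps are treated componentwise. Smoothness is preserved by sums, products, derivatives, identification of Euclidean variables, integration of a variable against $\mu$, and composition with $\mu\mapsto\rho_\#\mu$ for a fixed smooth $\rho$. All these operations are continuous.

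\begin{Def}[Analytic maps]
\label{def:Analytic}
A smooth map $F$ is \emph{analytic on $Q_R$} if there exist real-analytic maps $\beta:\R^{q+d}\to\R^p$ and $\alpha:\R^{q+p}\to\R$ such that
\begin{equation*}
F(\mu,z)=\alpha\Big(z,\int_{\R^d}\beta(z,y)\dd\mu(y)\Big)\qquad\text{for all }(\mu,z)\in\Pc(Q_R)\times[-R,R]^q .
\end{equation*}
It is \emph{analytic} if this holds for every $R>0$.
\end{Def}

This class contains convolutions with analytic kernels, as well as polynomials in $z$ and in the moments of $\mu$.

\begin{lem}[Density of analytic maps]
\label{lem:Density}
For every smooth $F$ and all $k,R,\epsilon>0$, there exists a smooth map $\tilde F$, analytic on $Q_R$, such that $\|\tilde F-F\|_{k,R}+\sup|\tilde F-F|<\epsilon$.
\end{lem}

\begin{proof}
Let $\mathsf{B}_l\psi=\sum_i\psi(x_i)b_i$ be the Bernstein operators of the cube $Q_{R+1}$. The $b_i$ are polynomials that sum to one and are non-negative on the cube. Recall that $\mathsf{B}_l\psi\to\psi$ in $C^k$, uniformly for $\psi$ in a bounded subset of $C^{k+1}$. The same is true of the tensor powers of $\mathsf{B}_l$, which are Bernstein operators of product cubes. For $\mu\in\Pc(Q_{R+1})$, set $\mu_l:=\sum_i(\int b_i\dd\mu)\delta_{x_i}$ and $F_l(\mu,z):=F(\mu_l,z)$. Then $W_1(\mu_l,\mu)\to0$ uniformly in $\mu$. Moreover, $\delta^jF_l(\mu,z,\cdot)$ is obtained from $\delta^jF(\mu_l,z,\cdot)$ by applying $\psi\mapsto \mathsf{B}_l\psi-\mathsf{B}_l\psi(0)$ in each of the $j$ last variables. Since $\delta^jF$ vanishes whenever one of these variables does, $\|F_l-F\|_{k,R+1}\to0$.

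For fixed $l$, we have $F_l(\mu,z)=f((\int b_i\dd\mu)_i,z)$, where $f$ is smooth on the product of a simplex and a cube. Approximating $f$ by polynomials in $C^{2k}$, we find a polynomial $P$ in $z$ and in the moments of $\mu$ such that $\|P-F\|_{k,R+1}<\epsilon/2$. Let $\rho:\R\to[-R-1,R+1]$ be smooth and equal to the identity on $[-R,R]$, and let it act on each coordinate. Then $\tilde F(\mu,z):=F(\mu,z)+(P-F)(\rho_\#\mu,\rho(z))$ has the required properties.
\end{proof}

Computations will be carried out on random variables. Let $\Omega:=[0,1]$ with the Lebesgue measure, and $E:=L^\infty(\Omega,\R^d)$. We use the pairing $\langle X,Y\rangle:=\E[X\cdot Y]$ and the two norms $\|\cdot\|_\infty$ and $\|\cdot\|_1$. Any $\mu,\nu\in\Pc_c(\R^d)$ are the laws of some $X,Y\in E$ with $\|X-Y\|_1=W_1(\mu,\nu)$.

The \emph{lift} of a smooth map $F(t,\mu,x)$ is $G(t,X):=F(t,\law(X),X)$. It is a scalar if $F$ does not depend on $x$. Lifts are $C^\infty$ in the Fr\'echet sense on $\R\times(E,\|\cdot\|_\infty)$, with derivatives bounded on bounded sets, and
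\begin{equation}
\label{eq:Lift}
\D G(t,X)[Y]=\D_xF(t,\mu,X)Y+\int_\Omega\D_y\delta F(t,\mu,X,X(\omega))\,Y(\omega)\dd\omega,\qquad\mu=\law(X).
\end{equation}
Iterating this formula shows that for $|t|,\|X\|_\infty\leq R$ and $p\in\{1,\infty\}$,
\begin{equation}
\label{eq:Tame}
\|\D^jG(t,X)[Y_1,\dots,Y_j]\|_p\leq C_j\|F\|_{j,R}\,\|Y_1\|_p\|Y_2\|_\infty\cdots\|Y_j\|_\infty .
\end{equation}
In particular, lifts are Lipschitz for both norms on bounded subsets of $E$.

\subsection{Multiplicity of critical points}

Let $f$ be a smooth germ at $0\in\R^q$. Denote by $I_f$ the ideal of $\R[[y_1,\dots,y_q]]$ generated by the Taylor series of the $\partial_if$, and by $\mm$ the maximal ideal. The \emph{multiplicity}, or Milnor number, of $f$ is $\mult(f):=\dim\R[[y]]/I_f$. By Nakayama's lemma, the integers $c_j(f):=\dim\R[[y]]/(I_f+\mm^j)$ increase strictly until $\mm^j\subset I_f$. Hence
\begin{equation}
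\label{eq:Nakayama}
\mult(f)<j\iff c_j(f)<j,\qquad\text{and}\qquad \mm^\nu\subset I_f\ \text{ if }\ \mult(f)=\nu<\infty .
\end{equation}
Let $\Jet_j$ be the space of polynomials of degree at most $j$. The number $c_j(f)$ is the corank of a matrix that depends linearly on the Taylor polynomial $\mathsf{T}_jf\in\Jet_j$. Thus $\mult(f)\geq j$ if and only if $\mathsf{T}_jf$ belongs to the algebraic set $\Sigma_j:=\{p\in\Jet_j : c_j(p)\geq j\}$.

Now let $a$ be a critical point of a smooth function $\Phi$ on a Hilbert space. We call a finite-dimensional subspace $N$ \emph{admissible} if $\D^2\Phi(a)$ is coercive on $N^\perp$. For small $y\in N$, the map $z\in N^\perp\mapsto\Phi(a+y+z)$ then has a unique small critical point $\psi(y)$, which is a local minimiser. The \emph{reduced function} $\Phi_N(y):=\Phi(a+y+\psi(y))$ is smooth, and its critical points near $0$ correspond to those of $\Phi$ near $a$.

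\begin{Def}[Multiplicity]
The multiplicity of $a$ is $\mult(\Phi_N)$, for any admissible $N$.
\end{Def}

This number does not depend on $N$. Indeed, if $N\subset N'$, then $\Phi_N$ is obtained by minimising $\Phi_{N'}(y,z)$ over $z\in N'\cap N^\perp$, at a non-degenerate minimiser $z=\chi(y)$. The components of $\nabla_z\Phi_{N'}$ generate the same ideal as those of $z-\chi(y)$, so the substitution $z=\chi(y)$ identifies the two quotient algebras. Two arbitrary admissible subspaces are compared through their sum. Non-degenerate minimisers have multiplicity one.

The next lemma is a version of classical facts \cite[\S5]{AGV}. The use of Kergin interpolation to handle colliding zeros is borrowed from \cite{GS}.

\begin{lem}[Stability]
\label{lem:Stability}
Suppose that $a$ has multiplicity $\nu<\infty$. Then $\|\nabla\Phi(w)\|\geq c\|w-a\|^\nu$ near $a$, for some $c>0$. If $\Phi_l\to\Phi$ uniformly with all derivatives on a neighbourhood of $a$, then there is a neighbourhood of $a$ in which, for $l$ large, $\Phi_l$ has at most $\nu$ critical points, all of multiplicity at most $\nu$.
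\end{lem}

\begin{proof}
Let $N\simeq\R^q$ be admissible and $f:=\Phi_N$. By \eqref{eq:Nakayama}, each monomial of degree $\nu$ can be written as $\sum_ip_i\partial_if+O(|y|^{\nu+1})$ with polynomial $p_i$. Hence $|y|^\nu\leq C|\nabla f(y)|$ near $0$. For $w=a+y+z$ with $z\in N^\perp$, coercivity gives $\|z-\psi(y)\|\leq C\|\nabla\Phi(w)\|$, and therefore $|\nabla f(y)|\leq C\|\nabla\Phi(w)\|$. Since $\|\psi(y)\|\leq C|y|$, the first claim follows.

By the implicit function theorem, the functions $\Phi_l$ can be reduced to a fixed ball of $N$ for $l$ large, and the reduced functions $f_l$ converge to $f$ in $C^{\nu+1}$. As $\Sigma_{\nu+1}$ is closed and does not contain $\mathsf{T}_{\nu+1}f$, critical points of $f_l$ that tend to $0$ eventually have multiplicity at most $\nu$.

It remains to exclude that, along a subsequence, $f_l$ has distinct critical points $y_l^0,\dots,y_l^\nu$ that all tend to $0$. The Kergin interpolant of a function $g$ at these points is the element of $\Jet_\nu$ given by
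\begin{equation*}
\mathsf{K}_lg(y):=\sum_{j=0}^\nu\int_{S_j}\D^jg\Big(y_l^0+\sum_{i=1}^j\theta_i(y_l^i-y_l^0)\Big)[y-y_l^0,\dots,y-y_l^{j-1}]\dd\theta,
\end{equation*}
where $S_j:=\{\theta\in\R_+^j : \sum_i\theta_i\leq1\}$. It agrees with $g$ at each $y_l^i$, see \cite{Mi}. The linear maps
\[
(p_i)\in\Jet_\nu^q\mapsto\mathsf{K}_l\Big(\sum_ip_i\partial_if_l\Big)\in\Jet_\nu
\]
converge to $(p_i)\mapsto\mathsf{T}_\nu(\sum_ip_i\partial_if)$, whose range has codimension $c_{\nu+1}(f)=\nu$. So their ranges eventually have codimension at most $\nu$. But these ranges consist of polynomials that vanish at $\nu+1$ distinct points, which imposes $\nu+1$ independent conditions on $\Jet_\nu$. This is a contradiction.
\end{proof}

The following lemma produces one small perturbation that works for all the functions in a bounded set at once. Its first step is Tougeron's theorem that germs of infinite multiplicity have infinite codimension \cite{To}, whose proof we recall.

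\begin{lem}[Oscillating perturbations]
\label{lem:Oscillation}
For all integers $q,k\geq1$, there exist an integer $n$ and a smooth periodic function $g:\R^q\to\R_+$ such that $g_\lambda(b):=\lambda^{-k-1/2}g(\lambda b)$ has the following property. For each $A>0$ there is $\lambda_A>0$ such that, if $\lambda\geq\lambda_A$, $b\in\R^q$, and $F$ is a smooth germ at $b$ with $|\D^jF(b)|\leq A$ for $1\leq j\leq n$, then $F+g_\lambda$ has multiplicity less than $n$ at $b$.
\end{lem}

\begin{proof}
Let $j\geq1$ and $j':=j^q+1$. For $p\in\Jet_j$, the partial derivatives of $p+\sum_iy_i^{j+1}$ are of the form $(j+1)y_i^j$ plus terms of lower degree. Modulo these, every polynomial is a combination of monomials whose exponents are all less than $j$. Hence $p+\sum_iy_i^{j+1}$ has multiplicity at most $j^q<j'$. The truncation $\Jet_{j'}\to\Jet_j$ maps $\Sigma_{j'}$ into $\Sigma_j$, and we have just shown that $\Sigma_{j'}$ meets each of its fibres in a proper algebraic subset. So $\operatorname{codim}\Sigma_{j'}>\operatorname{codim}\Sigma_j$, and we can fix $n>k$ with
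\[
\operatorname{codim}\Sigma_n>q+\dim\Jet_k .
\]

Let $\pi$ be the projection of $\Jet_n$ that erases the terms of degree at most $k$, and let $S$ be the closure of $\pi(\Sigma_n)$. This is a semialgebraic set of dimension at most $\dim\Sigma_n$, see \cite[\S2.8]{BCR}. It is therefore a finite union of submanifolds of $\pi(\Jet_n)$ of codimension greater than $q$. By Thom's jet transversality theorem on the torus, there is a smooth periodic $g$ such that $\pi\mathsf{T}_n[g(z+\cdot)]\notin S$ for all $z\in\R^q$. By compactness, these polynomials stay at a distance $\eta>0$ from $S$. Adding a constant, we may assume that $g\geq0$.

Given $F$ as in the statement, the germ
\[
f(y):=\lambda^{k+1/2}(F+g_\lambda)(b+y/\lambda)=\lambda^{k+1/2}F(b+y/\lambda)+g(\lambda b+y)
\]
has the same multiplicity at $0$ as $F+g_\lambda$ has at $b$. For $\lambda\geq1$, we have $|\pi\mathsf{T}_nf-\pi\mathsf{T}_n[g(\lambda b+\cdot)]|\leq CA\lambda^{-1/2}$. As soon as this is less than $\eta$, we get $\mathsf{T}_nf\notin\Sigma_n$.
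\end{proof}


\section{Mean-field optimal control}
\label{section:MFOCP}

Fix $T,M>0$ and integers $d,m\geq1$. Given $(\tau,\mu)\in[0,T]\times\Pc_c(\R^d)$, we consider the problem
\begin{equation*}
(\mathcal{P})~\left\{
\begin{aligned}
\min_{u\in L^2([\tau,T],\R^m)}\ & J(\tau,\mu,u):=\int_\tau^TL(t,\mu(t),u(t))\dd t+\varphi(\mu(T)),\\
\text{s.t.}\quad & \partial_t\mu(t)+\mathrm{div}_x\big(v(t,\mu(t),u(t))\mu(t)\big)=0,\qquad\mu(\tau)=\mu,
\end{aligned}\right.
\end{equation*}
where
\begin{equation*}
v(t,\mu,u,x):=v_0(t,\mu,x)+\sum_{i=1}^mu_iv_i(t,\mu,x),\qquad L(t,\mu,u):=\tfrac12|u|^2+\ell(t,\mu).
\end{equation*}
We denote by $\V(\tau,\mu)$ its value and by $\Opt(\tau,\mu)$ the set of its optimal controls. If $\mu=\frac1N\sum_i\delta_{x_i}$, then $(\mathcal{P})$ is the corresponding problem for $N$ interacting agents. We set $\K_r:=[0,T]\times\Pc(B_r)$. The following assumptions are in force in the rest of the article.

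\begin{hyp}
\leavevmode
\begin{enumerate}
\item[$(i)$] The maps $v_0,\dots,v_m:\R\times\Pc_c(\R^d)\times\R^d\to\R^d$, $\ell:\R\times\Pc_c(\R^d)\to\R$ and $\varphi:\Pc_c(\R^d)\to\R$ are smooth.
\item[$(ii)$] They satisfy $|v_i(t,\mu,x)|\leq M(1+|x|+\mathcal{M}_1(\mu))$, $\ell\geq-M$ and $\varphi\geq-M$.
\end{enumerate}
\end{hyp}

We call $\Dc$ the set of such \emph{data} $D=(v_0,\dots,v_m,\ell,\varphi)$, endowed with the topology of the seminorms $\|\cdot\|_{k,R}$. It is a closed subset of a Fr\'echet space.

Let $f_i$ be the lift of $v_i$, and keep the letters $\ell,\varphi$ for the lifts of the costs. Given $X_\tau\in E$ with law $\mu$ and a control $u$, the \emph{state-costate curve} $Z=(X,P):[\tau,T]\to E^2$ is the solution of
\begin{equation}
\label{eq:StateCostate}
\dot Z=\F_0(t,Z)+\sum_{i=1}^mu_i\F_i(t,Z),\qquad X(\tau)=X_\tau,\qquad Z(T)=\Gamma(X(T)),
\end{equation}
where
\[
\F_0:=(f_0,-\D f_0^*P+\nabla\ell),\qquad\F_i:=(f_i,-\D f_i^*P),\qquad\Gamma(X):=(X,-\nabla\varphi(X)).
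\]
Adjoints and gradients refer to the pairing $\langle\cdot,\cdot\rangle$. One solves first for $X$, forward in time, and then the linear equation for $P$, backward in time. The law of $X(t)$ is the unique solution of the continuity equation in $(\mathcal{P})$, see \cite[Theorem 2]{BF21}. We also write $J(\tau,X_\tau,u)$ and $\V(\tau,X_\tau)$, and we call the latter the lift of $\V$. Finally, we put
\[
h_i(t,Z):=\langle P,f_i(t,X)\rangle,\qquad h:=(h_1,\dots,h_m),\qquad\F:=\F_0+\sum_{i=1}^mh_i\F_i .
\]
By \eqref{eq:Lift}, the maps $\F_i,\F,h$ are lifts of smooth maps over $\Pc_c(\R^{2d})$, and $\Gamma$ is the lift of a smooth map over $\Pc_c(\R^d)$. All of them depend continuously on the data.

\begin{Def}[Extremals]
An \emph{extremal} on $[\tau,T]$ is a solution $Z=(X,P)$ of $\dot Z=\F(t,Z)$ with $Z(T)=\Gamma(X(T))$. Its \emph{control} is $u(t):=h(t,Z(t))$. It is \emph{bounded by $R$} if $\|Z(t)\|_\infty\leq R$ on $[\tau,T]$.
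\end{Def}

In order to compare different initial times, we set $\sigma:=\sqrt{T-\tau}$ and identify $L^2([\tau,T],\R^m)$ with $\U:=L^2([0,1],\R^m)$ through the isometry $u\mapsto\sigma u(\tau+\sigma^2\,\cdot)$. In the new time variable $\theta\in[0,1]$, the equation in \eqref{eq:StateCostate} reads
\begin{equation}
\label{eq:Rescaled}
\partial_\theta Z=\sigma^2\F_0(t,Z)+\sigma\sum_{i=1}^mu_i\F_i(t,Z),\qquad t=T-\sigma^2(1-\theta).
\end{equation}
For $\tau=T$, this leads to the convention $J(T,\mu,u)=\frac12\|u\|^2+\varphi(\mu)$. Norms of controls without a subscript are $L^2$-norms.

\begin{prop}[The cost functional]
\label{prop:Cost}
Let $r>0$.
\begin{enumerate}
\item[$(i)$] The curve $Z\in C^0([0,1],E^2)$ and the cost $J$ are $C^\infty$ functions of $(\sigma,X_\tau,u)$. Each of their derivatives is bounded on bounded sets and depends continuously on the data, uniformly on bounded sets.
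\item[$(ii)$] One has $\nabla_uJ=u-h(\cdot,Z)$ in $L^2([\tau,T],\R^m)$ and $\nabla_XJ=-P(\tau)$, and $\D_u^2J-\Id$ is compact. For $j\geq0$, $(\tau,\mu),(\tau',\mu')\in\K_r$ and $u$ in a bounded subset of $\U$,
\begin{equation}
\label{eq:CostLip}
\|\D_u^jJ(\tau,\mu,u)-\D_u^jJ(\tau',\mu',u)\|\leq C_j\big(|\sigma-\sigma'|+W_1(\mu,\mu')\big).
\end{equation}
\item[$(iii)$] Every $D\in\Dc$ has an open neighbourhood $\mathscr{W}$ for which there are $C_0>0$ and $R\geq T$ with the following property. For data in $\mathscr{W}$ and $(\tau,\mu)\in\K_r$,
\begin{equation}
\label{eq:Coercive}
J(\tau,\mu,u)-\V(\tau,\mu)\geq\tfrac12\|u\|^2-C_0,
\end{equation}
and $\sup_t\|Z(t)\|_\infty\leq R$ whenever $J(\tau,\mu,u)\leq\V(\tau,\mu)+1$.
\item[$(iv)$] Optimal controls exist, and they are the controls of extremals. Suppose that $D_l\to D$ for all the seminorms $\|\cdot\|_{1,R}$, that $(\tau_l,\mu_l)\to(\tau,\mu)$ in $\K_r$, and that $u_l$ is optimal at $(\tau_l,\mu_l)$ for the data $D_l$. Then a subsequence of $(u_l)$ converges in $\U$ to an element of $\Opt(\tau,\mu)$.
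\end{enumerate}
\end{prop}

\begin{proof}
$(i)$ Since $\|f_i(t,X)\|_\infty\leq M(1+2\|X\|_\infty)$, Gronwall's lemma bounds $X$, and then $P$, on bounded sets. The right-hand side of \eqref{eq:Rescaled} is affine in $u$, so its primitive is a smooth function of $(\sigma,u,Z)\in\R\times\U\times C^0([0,1],E^2)$. The implicit function theorem, applied first to $X$ and then to $P$, gives smoothness. The derivatives of $Z$ solve linear equations with integrable coefficients, whose source terms involve only derivatives of lower order. Their bounds and their continuity with respect to the data follow by induction from Gronwall's lemma.

$(ii)$ Let $Y$ be the variation of $X$ produced by variations $Y(\tau)$ of $X_\tau$ and $w$ of $u$. Then $\frac{\mathrm{d}}{\mathrm{d}t}\langle P,Y\rangle=\langle\nabla\ell,Y\rangle+w\cdot h$, and integrating in time gives the two gradients. By \eqref{eq:Rescaled}, the map $u\mapsto h(\cdot,Z)$ is smooth with values in the Sobolev space $H^1$, so its differential is compact in $L^2$. By $(i)$, the derivatives of $P(\tau)\in E$ with respect to $u$ are bounded on bounded sets. Thus $\|\D_X\D_u^jJ[Y]\|\leq C_j\|Y\|_1$, and \eqref{eq:CostLip} follows by choosing optimally coupled random variables.

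$(iii)$ We have $J(\tau,\mu,u)\geq\frac12\|u\|^2-M(T+1)$ and $\V(\tau,\mu)\leq J(\tau,\mu,0)$. It then suffices to apply $(i)$.

$(iv)$ Let $u_l\rightharpoonup u$ weakly, and let $X$ be the state associated with $u$. The integrals $\int_\tau^t(u_l-u)_if_i(s,X(s))\dd s$ tend to $0$ in $E$ uniformly in $t$, because $f_i(\cdot,X(\cdot))$ is continuous. By Gronwall's lemma the states converge uniformly. So $J$ is weakly lower semicontinuous, and minimisers exist by \eqref{eq:Coercive}. They satisfy $u=h(\cdot,Z)$ by $(ii)$. In the last statement, this identity and \eqref{eq:Rescaled} bound $(u_l)$ in $H^1(0,1)$, in terms of first-order seminorms of the data only. The costs converge uniformly on bounded subsets of $\U$, so every cluster point of $(u_l)$ is optimal.
\end{proof}


\section{Properties of the value function}
\label{section:Value}

In this section, $C$ and $c$ denote positive constants that may depend on the data and on the radii involved. Unless stated otherwise, they do not depend on times, measures or controls.

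\subsection{Observability of extremals}

The control of an extremal is smooth, and $u^{(j)}(t)=h^j(t,Z(t))$, where the lifts $h^j$ are defined by $h^0:=h$ and $h^{j+1}:=\partial_th^j+\D h^j[\F]$. If $Z,Z'$ are two extremals bounded by $R$, then \eqref{eq:Tame} and Gronwall's lemma give
\begin{equation}
\label{eq:Backward}
\|Z(t)-Z'(t)\|_1+|(u-u')^{(j)}(t)|\leq C_j\|X(T)-X'(T)\|_1 .
\end{equation}
We shall need an inequality in the opposite direction.

\begin{Def}[Observability]
The data are \emph{observable of order $k$ at radius $R$} if there exists $C>0$ such that, for all $\tau\in[0,T)$ and all extremals $Z,Z'$ on $[\tau,T]$ bounded by $R$,
\begin{equation}
\label{eq:Obs}
\|X(T)-X'(T)\|_1\leq C\Big(\|X(\tau)-X'(\tau)\|_1+\sum_{j=0}^k|(u-u')^{(j)}(\tau)|\Big).
\end{equation}
\end{Def}

\begin{prop}[Analytic data are observable]
\label{prop:Analytic}
Let $R\geq T$, and suppose that $v_0,\dots,v_m,\ell$ are analytic on $Q_{R+1}$. Then the data are observable of some finite order at radius $R$.
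\end{prop}

\begin{proof}
On the set $[0,T]\times\{\|Z\|_\infty\leq R\}$, Definition \ref{def:Analytic} and \eqref{eq:Lift} express $\F$ and $h$ through finitely many compositions with real-analytic functions and integrations over $\Omega$. The same formulas make sense for $(t,Z)\in\mathbb{C}\times L^\infty(\Omega,\mathbb{C}^{2d})$ within a fixed small distance of this set, since the arguments of the analytic functions then remain close to a real compact set. They define bounded holomorphic maps that are Lipschitz in $Z$ for both $\|\cdot\|_\infty$ and $\|\cdot\|_1$.

By the Cauchy--Lipschitz theorem in complex time, there is $\rho>0$ such that every extremal on $[\tau,T]$ bounded by $R$ extends holomorphically to $N_\tau:=\{t\in\mathbb{C} : \mathrm{dist}(t,[\tau,T])<\rho\}$, without leaving the domain just described. Let $Z,Z'$ be two such extremals, and put $y:=u-u'$ and $\zeta:=\|X(T)-X'(T)\|_1$. Combining \eqref{eq:Backward} with Gronwall's lemma along complex segments, we find
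\begin{equation}
\label{eq:Complex}
\sup_{N_\tau}|y|\leq C_1\zeta .
\end{equation}
On the other hand, Gronwall's lemma applied to the state equation alone yields
\begin{equation}
\label{eq:Forward}
\zeta\leq C_2\Big(\|X(\tau)-X'(\tau)\|_1+\sup_{[\tau,T]}|y|\Big).
\end{equation}

We claim that for each $\epsilon>0$ there is an integer $k$ such that, for all $\tau\in[0,T]$ and all bounded holomorphic $y:N_\tau\to\mathbb{C}^m$,
\begin{equation}
\label{eq:Montel}
\sup_{[\tau,T]}|y|\leq k\sum_{j=0}^k|y^{(j)}(\tau)|+\epsilon\sup_{N_\tau}|y| .
\end{equation}
Otherwise there would be $\tau_k$ and $y_k$ with $\sup_{N_{\tau_k}}|y_k|=1$, $\sup_{[\tau_k,T]}|y_k|>\epsilon$ and $\sum_{j\leq k}|y_k^{(j)}(\tau_k)|<1/k$. Along a subsequence, $\tau_k\to\bar\tau$ and, by Montel's theorem, $y_k$ converges locally uniformly on the $\rho/2$-neighbourhood of $[\bar\tau,T]$. All the derivatives of the limit vanish at $\bar\tau$, so the limit is zero. This contradicts $\sup_{[\tau_k,T]}|y_k|>\epsilon$.

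Inequality \eqref{eq:Obs} follows from \eqref{eq:Complex}, \eqref{eq:Forward} and \eqref{eq:Montel} with $\epsilon:=1/(2C_1C_2)$.
\end{proof}

\begin{prop}[Observability is stable]
\label{prop:Open}
If $D\in\Dc$ is observable of order $k$ at radius $R+1$, then all the data in a neighbourhood of $D$ are observable of order $k$ at radius $R$.
\end{prop}

\begin{proof}
We mark with a tilde the objects attached to data $\tilde D$. We write $o(1)$ for quantities that tend to $0$ as $\tilde D\to D$, uniformly in $\tau$ and in the extremals. Let $\tilde Z,\tilde Z'$ be extremals of $\tilde D$ on $[\tau,T]$ bounded by $R$, with terminal states $\xi,\xi'\in E$. Let $Z,Z'$ be the extremals of $D$ with the same terminal states. By Gronwall's lemma, for $\tilde D$ close to $D$ they exist on $[\tau,T]$, are bounded by $R+1$, and satisfy
\[
\|Z(t)-\tilde Z(t)\|_\infty+\|Z'(t)-\tilde Z'(t)\|_\infty=o(1).
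\]
For $G\in\{\F,h^0,\dots,h^k\}$, write
\[
G(t,Z)-G(t,Z')=A_G(t)(Z-Z'),\qquad A_G(t):=\int_0^1\D G\big(t,Z'+s(Z-Z')\big)\dd s,
\]
and define $A_\Gamma$ in the same way. By \eqref{eq:Tame} with $p=1$ and $j\in\{1,2\}$, the operator norms associated with $\|\cdot\|_1$ satisfy $\|A_G\|\leq C$ and $\|A_G-\tilde A_G\|=o(1)$, and likewise for $\Gamma$. The difference $W:=Z-Z'$ solves $\dot W=A_\F W$ with $W(T)=A_\Gamma(\xi-\xi')$, and $\tilde W$ solves the analogous problem. Gronwall's lemma then gives $\|W(t)-\tilde W(t)\|_1\leq o(1)\|\xi-\xi'\|_1$.

It follows that the right-hand sides of \eqref{eq:Obs} for $(Z,Z')$ and for $(\tilde Z,\tilde Z')$ differ by at most $o(1)\|\xi-\xi'\|_1$. Both left-hand sides equal $\|\xi-\xi'\|_1$, so this error can be absorbed.
\end{proof}

\begin{lem}[Observation on short intervals]
\label{lem:Short}
Suppose that the data are observable of order $k$ at radius $R$. Then for $0\leq\tau<t\leq T$ and all extremals $Z,Z'$ on $[\tau,T]$ bounded by $R$,
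\begin{equation*}
\sup_{[\tau,T]}|u-u'|\leq C\Big(\|X(\tau)-X'(\tau)\|_1+(t-\tau)^{-k-1/2}\|u-u'\|_{L^2(\tau,t)}\Big).
\end{equation*}
\end{lem}

\begin{proof}
Let $y:=u-u'$ and $\zeta:=\|X(T)-X'(T)\|_1$. By \eqref{eq:Backward}, $|y|+|y^{(k+1)}|\leq C\zeta$. For $0<s\leq\min\{t-\tau,1\}$, Taylor's formula and the equivalence of norms on polynomials of degree at most $k$ give
\[
s^k\sum_{j=0}^k|y^{(j)}(\tau)|\leq\sum_{j=0}^ks^j|y^{(j)}(\tau)|\leq Cs^{-1/2}\|y\|_{L^2(\tau,\tau+s)}+Cs^{k+1}\zeta .
\]
Together with \eqref{eq:Obs}, this yields $\zeta\leq C_3\big(\|X(\tau)-X'(\tau)\|_1+s^{-k-1/2}\|y\|_{L^2(\tau,t)}+s\zeta\big)$. We conclude by taking $s:=\min\{t-\tau,1,1/(2C_3)\}\geq c(t-\tau)$.
\end{proof}

\subsection{Regularity along optimal trajectories}

\begin{Def}[Regular points]
Let $\gamma\in(0,\frac12]$. A point $(t,\mu)$ is \emph{$\gamma$-regular} if there is $u^*\in\Opt(t,\mu)$ such that $J(t,\mu,w)\geq\V(t,\mu)+\gamma\|w-u^*\|^2$ for all controls $w$. It is \emph{regular} if this holds for some $\gamma$.
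\end{Def}

At a regular point, the optimal control is unique and $\D_u^2J(t,\mu,u^*)\geq2\gamma\,\Id$.

\begin{thm}[Jacobi property]
\label{thm:Jacobi}
For every $r>0$, there exists an open and dense set $\mathscr{J}_r\subset\Dc$ with the following properties. It contains all the data for which $v_0,\dots,v_m,\ell$ are analytic. For each $D\in\mathscr{J}_r$, there exist an integer $k\geq0$ and a constant $c>0$ such that
\begin{equation}
\label{eq:Jacobi}
J(t,\mu^*(t),w)\geq\V(t,\mu^*(t))+c\,(t-\tau)^{2k+1}\|w-u^*\|^2_{L^2(t,T)}
\end{equation}
for every $(\tau,\mu)\in\K_r$, every optimal pair $(\mu^*(\cdot),u^*(\cdot))$ starting from $(\tau,\mu)$, all $t\in(\tau,T)$ and all $w\in L^2([t,T],\R^m)$.
\end{thm}

\begin{proof}
Fix a neighbourhood $\mathscr{W}$ and a radius $R$ as in Proposition \ref{prop:Cost}-$(iii)$.

\emph{Step 1: inequality \eqref{eq:Jacobi} holds for the data in $\mathscr{W}$ that are observable of order $k$ at radius $R+1$.} Set $e:=J(t,\mu^*(t),w)-\V(t,\mu^*(t))$, and let $e_0\in(0,1]$ be a constant to be chosen. If $e\geq e_0$, then \eqref{eq:Coercive}, applied on $\K_R$, gives $\|w-u^*\|^2_{L^2(t,T)}\leq4e+C\leq Ce$, and \eqref{eq:Jacobi} follows. We may therefore assume that $e<e_0$.

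Let $\hat w$ be equal to $u^*$ on $[\tau,t]$ and to $w$ on $(t,T]$. Let $\hat Z$ and $Z^*$ be the state-costate curves of $\hat w$ and $u^*$ starting from the same $X_\tau$. By the dynamic programming principle, $J(\tau,\mu,\hat w)=\V(\tau,\mu)+e$, so both curves are bounded by $R$. Consider the gradient
\[
g:=\nabla_uJ(\tau,\mu,\hat w)=\hat w-h(\cdot,\hat Z).
\]
By Proposition \ref{prop:Cost}-$(i)$, for $s\in[0,1]$ we have
\[
\V(\tau,\mu)\leq J(\tau,\mu,\hat w-sg)\leq\V(\tau,\mu)+e-s\|g\|^2+Cs^2\|g\|^2 .
\]
Taking $s$ equal to a small constant, we get $\|g\|\leq C\sqrt e$.

The curve $\hat Z$ solves the equation of extremals up to a small error, namely
\[
\tfrac{\mathrm{d}}{\mathrm{d}s}\hat Z=\F(s,\hat Z)+\sum_{i=1}^mg_i\F_i(s,\hat Z).
\]
Let $Z'$ be the extremal with $Z'(T)=\hat Z(T)$, and let $u'$ be its control. If $e_0$ is small enough, Gronwall's lemma shows that $Z'$ exists on $[\tau,T]$ and that $\sup_s\|Z'(s)-\hat Z(s)\|_\infty\leq C\sqrt e\leq1$. In particular, $Z'$ is bounded by $R+1$. Since $u'-\hat w=h(\cdot,Z')-h(\cdot,\hat Z)-g$, we obtain
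\begin{equation}
\label{eq:Shadow}
\|X'(\tau)-X^*(\tau)\|_1+\|u'-u^*\|_{L^2(\tau,t)}+\|u'-w\|_{L^2(t,T)}\leq C\sqrt e .
\end{equation}
Lemma \ref{lem:Short}, applied to the extremals $Z'$ and $Z^*$, now gives $\sup_{[\tau,T]}|u'-u^*|\leq C(t-\tau)^{-k-1/2}\sqrt e$. Using the last term of \eqref{eq:Shadow}, we conclude that $\|w-u^*\|_{L^2(t,T)}\leq C(t-\tau)^{-k-1/2}\sqrt e$, which is \eqref{eq:Jacobi}.

\emph{Step 2: conclusion.} Define $\mathscr{J}_r$ as the interior of the set of data for which \eqref{eq:Jacobi} holds with some $k$ and $c$. By Step 1 and Propositions \ref{prop:Analytic} and \ref{prop:Open}, it contains every element of $\mathscr{W}$ whose components $v_0,\dots,v_m,\ell$ are analytic on $Q_{R+3}$. Such elements are dense in $\mathscr{W}$. Indeed, given $D\in\mathscr{W}$, it suffices to apply Lemma \ref{lem:Density} to the components of $(1-\epsilon)D$ on an arbitrarily large cube, with a uniform error smaller than $\epsilon M$ so as to preserve (OCP)-$(ii)$. As the sets $\mathscr{W}$ cover $\Dc$, the theorem follows.
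\end{proof}

Up to decreasing $c$, the theorem says that $(t,\mu^*(t))$ is $\gamma$-regular with $\gamma=c(t-\tau)^{2k+1}$. The next result, which is valid for all data in $\Dc$, spells out what this implies.

\begin{prop}[The value function near regular points]
\label{prop:Regular}
Let $\rho>0$, and let $(t,\mu)\in\K_\rho$ be $\gamma$-regular with optimal control $u^*$. The following holds with constants $c,C$ that depend only on the data and on $\rho$.
\begin{enumerate}
\item[$(i)$] For all $\nu\in\Pc(B_\rho)$ and $u\in\Opt(t,\nu)$,
\[
\sup_{[t,T]}|u-u^*|\leq\frac C\gamma W_1(\mu,\nu),\qquad J(t,\nu,u^*)-\V(t,\nu)\leq\frac C\gamma W_1^2(\mu,\nu).
\]
\item[$(ii)$] Every $(t',\nu)\in\K_\rho$ such that $\eta:=|\sqrt{T-t}-\sqrt{T-t'}|+W_1(\mu,\nu)\leq c\gamma^2$ is $\frac\gamma8$-regular.
\item[$(iii)$] If $t<T$ and $X\in E$ has law $\mu$, the lift of $\V$ is $C^\infty$ near $(t,X)$ in $[0,T]\times E$.
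\end{enumerate}
\end{prop}

\begin{proof}
Write $\Phi:=J(t,\mu,\cdot)$ and $\Psi:=J(t',\nu,\cdot)$, and let $u$ be a minimiser of $\Psi$. By \eqref{eq:CostLip}, the first two derivatives of $\Phi-\Psi$ are bounded by $C\eta$ on bounded sets. Hence
\[
\gamma\|u-u^*\|^2+\big(\Psi(u^*)-\Psi(u)\big)\leq(\Phi-\Psi)(u)-(\Phi-\Psi)(u^*)\leq C\eta\|u-u^*\| .
\]
This gives $\|u-u^*\|\leq C\eta/\gamma$ and $\Psi(u^*)-\Psi(u)\leq C\eta^2/\gamma$. When $t'=t$, we choose optimally coupled initial states and apply Gronwall's lemma to $X$ and then to $P$. We get $\sup_s\|Z(s)-Z^*(s)\|_1\leq C(\eta+\|u-u^*\|)$. Since $u=h(\cdot,Z)$ and $u^*=h(\cdot,Z^*)$, this proves $(i)$.

For $(ii)$, recall that $\D^2\Phi(u^*)\geq2\gamma\,\Id$ and that $\D^3\Phi$ is bounded on bounded sets. We can therefore fix $c_1$, and then $c$, so small that $\D^2\Psi\geq\gamma\,\Id$ on the ball $B$ of centre $u^*$ and radius $c_1\gamma$, and that $u\in B$. For $w\in B$, it follows that $\Psi(w)-\Psi(u)\geq\frac\gamma2\|w-u\|^2$. Let $C_0$ be the constant of \eqref{eq:Coercive} on $\K_\rho$. For $w\notin B$ with $\|w\|^2\leq4C_0$, and after decreasing $c$ if necessary,
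\[
\Psi(w)-\Psi(u)\geq\Psi(w)-\Psi(u^*)\geq\gamma\|w-u^*\|^2-C\eta\|w-u^*\|\geq\tfrac\gamma2\|w-u^*\|^2\geq\tfrac\gamma8\|w-u\|^2 .
\]
If $\|w\|^2>4C_0$, then \eqref{eq:Coercive} gives $\|u\|\leq\|w\|$ and $\Psi(w)-\Psi(u)\geq\frac14\|w\|^2\geq\frac1{16}\|w-u\|^2$.

For $(iii)$, we apply the above on $\K_{\rho+1}$. For $(t',X')$ near $(t,X)$, the optimal control is close to $u^*$ and solves $\nabla_uJ(t',X',u)=0$. Since $\D_u^2J(t,X,u^*)$ is invertible, the implicit function theorem shows that this control, and hence its cost, is a smooth function of $(t',X')$.
\end{proof}

\subsection{Finiteness of the set of optimal trajectories}

Theorem \ref{thm:Jacobi} gives no information at the initial time, where several optimal controls may coexist and may be degenerate. At an optimal control, $\D_u^2J$ is non-negative and differs from the identity by a compact operator. Its kernel is thus an admissible subspace, and the multiplicity of the control is well defined, though possibly infinite.

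\begin{thm}[Uniform finiteness]
\label{thm:Finite}
Given $r>0$, let $\mathscr{F}_r\subset\Dc$ be the set of data for which there exists an integer $n$ such that, for every $(\tau,\mu)\in\K_r$, the set $\Opt(\tau,\mu)$ has at most $n$ elements, all of multiplicity at most $n$. Then $\mathscr{F}_r$ is open and dense. More precisely, any $D\in\Dc$ can be brought into $\mathscr{F}_r$ by an arbitrarily small perturbation of the terminal cost alone.
\end{thm}

The reason why the terminal cost suffices is that the terminal measure detects all degenerate directions.

\begin{lem}[Degenerate directions move the terminal measure]
\label{lem:Kernel}
Let $u\in\Opt(\tau,\mu)$, and let $w\neq0$ belong to the kernel of $\D_u^2J(\tau,\mu,u)$. Then there exists $\phi\in C_c^\infty(\R^d)$ such that the derivative of $\int\phi\dd\mu(T)$ with respect to the control, at $u$ and in the direction $w$, is non-zero.
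\end{lem}

\begin{proof}
The kernel is trivial if $\tau=T$, so $\tau<T$. Let $Z=(X,P)$ be the state-costate curve of $u$, let $W$ be its derivative in the direction $w$, and let $Y$ be the first component of $W$. By Proposition \ref{prop:Cost}-$(ii)$, we have $u=h(\cdot,Z)$ and $w=\D h(\cdot,Z)[W]$. Differentiating \eqref{eq:StateCostate} therefore gives
\begin{equation}
\label{eq:Linearised}
\dot W=\D\F(t,Z)[W],\qquad W(T)=\D\Gamma(X(T))[Y(T)].
\end{equation}

Call a pair $(A,A')$ of bounded random vectors \emph{invisible} if $\E[\nabla\phi(A)\cdot A']=0$ for all smooth $\phi$. In this case the integral term of \eqref{eq:Lift} vanishes when a lift is differentiated at $A$ in the direction $A'$. Moreover, $(\Theta(A),\D\Theta(A)A')$ is invisible for any smooth map $\Theta$ between Euclidean spaces.

Suppose that the conclusion fails, which means that $(X(T),Y(T))$ is invisible. Let $\Theta(x):=(x,-\nabla_y\delta\varphi(\mu(T),x))$. Then $Z(T)=\Theta(X(T))$ and $W(T)=\D\Theta(X(T))Y(T)$, so $(Z(T),W(T))$ is invisible. Write $\F(t,Z)=b(t,\law(Z),Z)$. Let $\Theta_t$ be the flow, starting at time $T$, of the ordinary vector field $z\in\R^{2d}\mapsto b(t,\law(Z(t)),z)$, cut off outside a large ball. Then $Z(t)=\Theta_t(Z(T))$.

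Put $\bar W(t):=\D\Theta_t(Z(T))W(T)$. The pair $(Z(t),\bar W(t))$ is invisible, so that
\[
\tfrac{\mathrm{d}}{\mathrm{d}t}\bar W=\D_zb(t,\law(Z),Z)\bar W=\D\F(t,Z)[\bar W].
\]
By uniqueness in \eqref{eq:Linearised}, $W=\bar W$. But $h(t,Z)$ depends only on the law of $Z$, so its derivative reduces to the integral term of \eqref{eq:Lift}. Hence $w=\D h(\cdot,Z)[W]=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Finite}]
\emph{Step 1: if all the optimal controls of $D$ starting from $\K_r$ have finite multiplicity, then $D$ is an interior point of $\mathscr{F}_r$.} Otherwise, there are $D_l\to D$ and $(\tau_l,\mu_l)\in\K_r$ at which $D_l$ has either more than $l$ optimal controls, or one of multiplicity greater than $l$. We may assume that $(\tau_l,\mu_l)\to(\tau,\mu)$. The set $\Opt(\tau,\mu)$ is compact by Proposition \ref{prop:Cost}-$(iv)$ and discrete by Lemma \ref{lem:Stability}, hence finite. By Proposition \ref{prop:Cost}, the cost functionals converge with all their derivatives on bounded sets, and their minimisers eventually lie in any given neighbourhood of $\Opt(\tau,\mu)$. Lemma \ref{lem:Stability} then bounds the number and the multiplicities of these minimisers independently of $l$, a contradiction.

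In particular, $\mathscr{F}_r$ is open. We now fix an arbitrary $D\in\Dc$ and an integer $k\geq3$. By Step 1, it suffices to find terminal costs $\varphi_\lambda\geq\varphi$, with $\|\varphi_\lambda-\varphi\|_{k,R}\to0$ for every $R$, for which all the optimal controls starting from $\K_r$ have finite multiplicity.

\emph{Step 2: choice of finitely many moments.} By Proposition \ref{prop:Cost}-$(iv)$, the set
\[
\mathcal{O}:=\big\{(\tau,\mu,u) : (\tau,\mu)\in\K_r,\ u\in\Opt(\tau,\mu)\big\}
\]
is compact in $\K_r\times\U$. For $\phi\in C_c^\infty(\R^d,\R^q)$, set $\Lambda(\tau,\mu,u):=\int\phi\dd\mu(T)\in\R^q$. Up to an additive constant, each component of $\Lambda$ is the difference of two cost functionals. So $\Lambda$ satisfies Proposition \ref{prop:Cost}-$(i)$ and \eqref{eq:CostLip}.

At a given point of $\mathcal{O}$, Lemma \ref{lem:Kernel} provides $q\geq1$ and $\phi$ such that $\D_u\Lambda$ is injective on the finite-dimensional kernel of $\D_u^2J$. The operator $\D_u^2J+\D_u\Lambda^*\D_u\Lambda$ is then positive definite and a compact perturbation of the identity, hence coercive. Coercivity persists at nearby points, and when components are added to $\phi$. By compactness, there exist a single map $\phi$, a constant $c_0>0$ and a bounded neighbourhood $\mathcal{N}$ of $\mathcal{O}$ in $\K_r\times\U$ such that
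\begin{equation}
\label{eq:Moments}
\D_u^2J+\D_u\Lambda^*\D_u\Lambda\geq2c_0\,\Id\qquad\text{on }\mathcal{N}.
\end{equation}

\emph{Step 3: the perturbation.} Let $n$ and $g_\lambda$ be given by Lemma \ref{lem:Oscillation} for these values of $q$ and $k$. Note that $g_\lambda\to0$ in $C^k$, uniformly on $\R^q$, as $\lambda\to\infty$. Define
\[
G_\lambda(z):=\min_{b\in\R^q}\Big[\tfrac12|z-b|^2+g_\lambda(b)\Big],\qquad\varphi_\lambda(\mu):=\varphi(\mu)+G_\lambda\Big(\int\phi\dd\mu\Big).
\]
For large $\lambda$ we have $|\D^2g_\lambda|\leq\frac12$. The minimum is then attained only at $b_\lambda(z):=(\Id+\nabla g_\lambda)^{-1}(z)$, and $b_\lambda$ is a smooth map whose derivatives of orders $1$ to $k-1$ are bounded uniformly in $\lambda$. Since $0\leq G_\lambda\leq g_\lambda$ and $\nabla G_\lambda=\nabla g_\lambda\circ b_\lambda$, we obtain $G_\lambda\to0$ in $C^k$. Thus $\varphi_\lambda$ is smooth, $\varphi_\lambda\geq\varphi$, and $\|\varphi_\lambda-\varphi\|_{k,R}\to0$ for every $R$.

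The perturbed cost is $J_\lambda=J+G_\lambda\circ\Lambda$. By Proposition \ref{prop:Cost}-$(iv)$, for large $\lambda$ every triple $(\tau,\mu,u)$ such that $(\tau,\mu)\in\K_r$ and $u$ minimises $J_\lambda(\tau,\mu,\cdot)$ belongs to $\mathcal{N}$.

\emph{Step 4: computation of the multiplicity.} Fix such a triple, drop $(\tau,\mu)$ from the notation, and let $\bar b:=b_\lambda(\Lambda(u))$. The pair $(u,\bar b)$ minimises over $\U\times\R^q$ the function
\[
\Phi(w,b):=\Psi(w,b)+g_\lambda(b),\qquad\text{where}\quad\Psi(w,b):=J(w)+\tfrac12|\Lambda(w)-b|^2 .
\]
We compute the multiplicity of this minimiser by means of two different admissible subspaces.

Let $N$ be the kernel of $\D^2J_\lambda(u)$. The block of $\D^2\Phi(u,\bar b)$ corresponding to $b$ is at least $\frac12\Id$, and its Schur complement is $\D^2J_\lambda(u)$ because $J_\lambda=\min_b\Phi(\cdot,b)$. Hence $N\times\{0\}$ is admissible for $\Phi$, and the reduced function is that of $J_\lambda$ on $N$. So $(u,\bar b)$ and $u$ have the same multiplicity.

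Next, since $\Lambda(u)-\bar b=\nabla g_\lambda(\bar b)$ is uniformly small, \eqref{eq:Moments} gives for large $\lambda$
\[
\D_w^2\Psi(u,\bar b)=\D^2J(u)+\D\Lambda(u)^*\D\Lambda(u)+\nabla g_\lambda(\bar b)\cdot\D^2\Lambda(u)\geq c_0\,\Id .
\]
So $\{0\}\times\R^q$ is admissible as well. The corresponding reduced function is $F+g_\lambda$, where $F(b):=\Psi(w(b),b)$ and $w(b)$ is the solution of $\nabla_w\Psi(w,b)=0$ near $u$. The function $\Psi$ does not involve $\lambda$. By implicit differentiation, the derivatives of $F$ at $\bar b$ up to order $n$ are bounded in terms of $c_0$ and of bounds on the derivatives of $J$ and $\Lambda$ over $\mathcal{N}$. They are thus bounded by a constant $A$ that is independent of $\lambda$ and of $(\tau,\mu,u)$. For $\lambda\geq\lambda_A$, Lemma \ref{lem:Oscillation} shows that the multiplicity of $u$ is less than $n$.
\end{proof}

We record two consequences for the mean-field limit. Neither requires uniqueness or a second-order condition. Let $\V_N(t,\mathbf{x}):=\V(t,\frac1N\sum_i\delta_{x_i})$ be the value function of the problem with $N$ agents.

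\begin{cor}[Stability and local structure]
\label{cor:Structure}
Let $D\in\mathscr{F}_r$, and let $n$ be as in Theorem \ref{thm:Finite}.
\begin{enumerate}
\item[$(i)$] For every $(\tau,\mu)\in\K_r$, there is a constant $C_{\tau,\mu}$ such that
\[
\mathrm{dist}_{L^2}\big(u,\Opt(\tau,\mu)\big)\leq C_{\tau,\mu}\,W_1(\mu,\nu)^{1/n}\qquad\text{for all }\nu\in\Pc(B_r)\text{ and }u\in\Opt(\tau,\nu).
\]
\item[$(ii)$] For every $N\geq1$, each point of $[0,T)\times(B_r)^N$ has a neighbourhood on which
\[
\V_N(t,\mathbf{x})=\min_{1\leq i\leq n}\ \min_{|y|\leq\epsilon}\ \Pi_i(t,\mathbf{x},y)
\]
for some $\epsilon>0$. Here, each $\Pi_i$ is a polynomial of degree at most $n+1$ in fewer than $n$ variables $y$, whose coefficients are smooth functions of $(t,\mathbf{x})$.
\end{enumerate}
\end{cor}

\begin{proof}
$(i)$ Optimal controls are bounded, so we may assume that $W_1(\mu,\nu)$ is small. Then $u$ is close to one of the finitely many $u^*\in\Opt(\tau,\mu)$. As $\nabla_uJ(\tau,\nu,u)=0$, Lemma \ref{lem:Stability} and \eqref{eq:CostLip} give $c\|u-u^*\|^n\leq\|\nabla_uJ(\tau,\mu,u)\|\leq CW_1(\mu,\nu)$, where $c$ depends on $(\tau,\mu)$.

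$(ii)$ Let $\xi_0$ be the given point. Near each optimal control $u_i$ at $\xi_0$, reduce $J$ to the kernel of its Hessian, keeping $\xi=(t,\mathbf{x})$ as a parameter. This produces smooth functions $F_i(\xi,y)\geq\V_N(\xi)$. By Proposition \ref{prop:Cost}-$(iv)$, for $\xi$ near $\xi_0$ equality holds for some $i$ and some $y$ that tends to $0$ as $\xi\to\xi_0$.

The germ $F_i(\xi_0,\cdot)$ has multiplicity $\nu\leq n$ and zero Hessian. So $1$ and the coordinates of $y$ are linearly independent in its quotient algebra, and there are fewer than $n$ coordinates. We now use the theorems of Tougeron and Mather \cite[\S6 and \S8]{AGV}: a germ of multiplicity $\nu$ is equivalent under a change of variables to its Taylor polynomial of degree $\nu+1$, and a deformation by monomials spanning the quotient algebra is versal. By \eqref{eq:Nakayama}, the monomials of degree less than $\nu$ span this algebra. Hence $F_i(\xi,y)=\Pi_i(\xi,\chi_i(\xi,y))$, where $\Pi_i$ is as in the statement and the $\chi_i(\xi,\cdot)$ form a smooth family of local diffeomorphisms with $\chi_i(\xi_0,0)=0$. The formula follows for small $\epsilon$, after repeating some of the $\Pi_i$ if there are fewer than $n$ of them.
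\end{proof}


\section{Optimal feedbacks}
\label{section:Feedback}

For $t<T$, the set-valued feedback introduced in \cite[Theorem 8]{BF21} is
\begin{equation*}
\G(t,\mu):=\Big\{v(t,\mu,\omega) : \omega\in\R^m,\ \liminf_{\epsilon\to0^+}\tfrac1\epsilon\Big[\V\big(t+\epsilon,(\Id+\epsilon v(t,\mu,\omega))_\#\mu\big)-\V(t,\mu)\Big]\leq-L(t,\mu,\omega)\Big\}.
\end{equation*}
Let $\mathcal{R}$ be the set of regular points $(t,\mu)$ with $t<T$. For $(t,\mu)\in\mathcal{R}$, we denote by $\kappa(t,\mu)\in\R^m$ the initial value of the unique optimal control.

\begin{thm}[Generic optimal synthesis]
\label{thm:Feedback}
Let $r>0$, and let the data belong to the open and dense set $\mathscr{J}_r\cap\mathscr{F}_r$. Let $k$ and $n$ be as in Theorems \ref{thm:Jacobi} and \ref{thm:Finite}.
\begin{enumerate}
\item[$(i)$] For every $(\tau,\mu)\in\K_r$ with $\tau<T$, there are at most $n$ optimal trajectories, and $\G(\tau,\mu)$ has at most $n$ elements.
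\item[$(ii)$] The set $\mathcal{R}\cap\K_r$ is open and dense in $\K_r$. If $(t,\mu)\in\mathcal{R}$ and $\law(X)=\mu$, then the lift of $\V$ is $C^\infty$ near $(t,X)$, one has $\G(t,\mu)=\{v(t,\mu,\kappa(t,\mu))\}$, and at $(t,X)$
\[
\kappa_i=-\langle\nabla_X\V,f_i\rangle,\qquad\partial_t\V+\langle\nabla_X\V,f_0\rangle-\tfrac12\sum_{i=1}^m\langle\nabla_X\V,f_i\rangle^2+\ell=0 .
\]
\item[$(iii)$] Let $\rho$ be such that all the optimal trajectories starting from $\K_r$ remain in $\Pc(B_\rho)$. There exist $c,C>0$ such that, for every optimal trajectory $\mu^*(\cdot)$ starting from $(\tau,\mu)\in\K_r$ and all $t\in(\tau,T)$, the point $(t,\nu)$ is regular for every $\nu$ in the ball
\[
\big\{\nu\in\Pc(B_\rho) : W_1(\nu,\mu^*(t))\leq c\,(t-\tau)^{4k+2}\big\},
\]
and $\kappa(t,\cdot)$ is Lipschitz for $W_1$ on this ball, with constant $C(t-\tau)^{-2k-1}$.
\end{enumerate}
Statements $(ii)$ and $(iii)$ only require the data to be in $\mathscr{J}_r$. In particular, they hold whenever $v_0,\dots,v_m,\ell$ are analytic.
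\end{thm}

\begin{proof}
We first show that, for all data in $\Dc$ and $t<T$,
\begin{equation}
\label{eq:G}
\G(t,\mu)=\big\{v(t,\mu,u(t)) : u\in\Opt(t,\mu)\big\}.
\end{equation}
Let $X\in E$ have law $\mu$, and let $u\in\Opt(t,\mu)$ have state-costate curve $(X(\cdot),P(\cdot))$. For $\omega\in\R^m$, put
\[
f(\omega):=f_0(t,X)+\sum_{i=1}^m\omega_if_i(t,X),\qquad\Ham(\omega):=\langle P(t),f(\omega)\rangle-L(t,\mu,\omega).
\]
Since $u(t)=h(t,Z(t))$, we have $\Ham(u(t))-\Ham(\omega)=\frac12|\omega-u(t)|^2$. The control $u$ is smooth, so its rescaled restriction to $[s,T]$ is a $C^1$ function of $s$ with values in $\U$. We differentiate at $s=t$ the identity
\[
J(s,X(s),u_{|[s,T]})=J(t,X,u)-\int_t^sL(s',\mu(s'),u(s'))\dd s' .
\]
As $\nabla_uJ=0$ and $\nabla_XJ=-P(t)$, we find that $\partial_tJ(t,X,u)=\Ham(u(t))$. The derivative of $J(\cdot,\cdot,u)$ in the direction $(1,f(\omega))$ is therefore $\frac12|\omega-u(t)|^2-L(t,\mu,\omega)$.

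By Proposition \ref{prop:Cost}-$(iv)$, near $(t,X)$ the value function is the minimum of $J$ over a fixed compact subset of $\U$. By Danskin's formula, its derivative in the direction $(1,f(\omega))$ exists and equals
\[
\min_{u\in\Opt(t,\mu)}\tfrac12|\omega-u(t)|^2-L(t,\mu,\omega).
\]
This proves \eqref{eq:G}, and $(i)$ follows from Theorem \ref{thm:Finite}.

The openness and the smoothness in $(ii)$ are given by Proposition \ref{prop:Regular}. At a regular point, $\nabla_X\V=-P(t)$ and $\partial_t\V=\Ham(u(t))$, which yields the two identities. For the density, let $\tau<T$ and let $\mu$ be supported in the interior of $B_r$. Such points are dense in $\K_r$. Along an optimal trajectory starting from $(\tau,\mu)$, the points $(t,\mu^*(t))$ are regular by Theorem \ref{thm:Jacobi}, belong to $\K_r$ for $t$ close to $\tau$, and converge to $(\tau,\mu)$.

Finally, $(iii)$ follows from Proposition \ref{prop:Regular}-$(ii)$ at the point $(t,\mu^*(t))$, with $\gamma=c(t-\tau)^{2k+1}$, and from Proposition \ref{prop:Regular}-$(i)$ at each point of the resulting ball.
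\end{proof}

By Baire's theorem, the conclusions hold for all radii $r$ simultaneously on a residual subset of $\Dc$, with constants depending on $r$. We close with three examples that delimit our statements. In each of them $v_0=0$, $\ell=0$, the constant $M$ is large enough, and $\bar\mu:=\int x\dd\mu(x)$.

\begin{ex}[The Jacobi property can fail for smooth data]
Take $d=m=1$, $\varphi(\mu)=\cos\bar\mu$ and $v_1=b(t)$, where $b$ is smooth and bounded, vanishes on $[0,T/2]$, and satisfies $I:=\int_0^Tb^2\dd t>1$. For $t\leq T/2$,
\[
\V(t,\mu)=\min_{y\in\R}\Big[\frac{(y-\bar\mu)^2}{2I}+\cos y\Big].
\]
If $\bar\mu=0$, the function in brackets is even and $y=0$ is not a minimiser. Every trajectory starting from $(0,\mu)$ stays at $\mu$ until time $T/2$. During this whole interval, it passes through points that have at least two optimal controls and at which $\V$ is not differentiable.
\end{ex}

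\begin{ex}[The exponent depends on the radius]
Take $d=3$, $m=1$, and the analytic data $v_1(t,x)=(x_2\cos(tx_3),0,0)$ and $\varphi(\mu)=\cos\bar\mu_1$. The first coordinate of the mean evolves with velocity $b(t)u(t)$, where $b(t):=\int x_2\cos(tx_3)\dd\mu(x)$ is determined by the initial measure. For any $j\geq1$, there is a finitely supported $\mu$ with $\bar\mu_1=0$ for which $b$ is a multiple of $(1-\cos t)^j$ and $\int_0^Tb^2\dd t=1$. Since $\frac12y^2+\cos y\geq1$, the control $u^*=0$ is optimal at $(0,\mu)$. Testing \eqref{eq:Jacobi} with $w=\epsilon b$ and letting $\epsilon\to0$ gives
\[
c\,t^{2k+1}\leq\tfrac12\int_0^tb^2(s)\dd s=O(t^{4j+1}).
\]
Hence $k\geq2j$. For this single problem, no exponent is valid for all $r$.
\end{ex}

\begin{ex}[Finiteness can fail for analytic data]
Take $d=m=2$, $T=1$, $v(t,\mu,u,x)=u$ and $\varphi(\mu)=(|\bar\mu|^2-1)^2$. If $\bar\mu=0$, then $\Opt(0,\mu)$ is the whole circle of constant controls with $|u|^2=3/4$.
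\end{ex}


\end{document}
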